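# Two Samples per Episode Suffice: Optimal Risk-Averse Regret in Cournot and Other Separable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an online convex game in which an agent minimizes the Conditional Value at Risk (CVaR) of its cost, observes only samples of that cost, and faces arbitrary opponents whose actions are hidden. With about $T^a$ samples in each of $T$ episodes, the algorithms of Wang, Shen and Zavlanos have regret $\tilde{\mathcal O}(T^{1-a/4})$. We determine how far this can be improved in their Cournot example and in the class of all *separable* games, where the opponents shift the agent's cost without changing its noise. For $a<1/2$, the minimax regret in separable games is $\Theta(T^{1-a}/\ln T)$ in every fixed dimension. In the Cournot game with an unknown noise law, it is $\Theta(T^{1-2a}/\ln^2T)$. One sample per episode forces linear regret, whereas two samples give the optimal rates $T/\ln T$ and $T/\ln^2T$, respectively. In the lower bounds, an opponent's random actions conceal a fine oscillation of the noise density. The upper bounds rest on a CVaR estimator that pools episodes with different unknown shifts and assumes no smoothness of the noise.

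## 1. Introduction

In an online convex game, agents repeatedly choose actions and incur costs that depend on the actions of all players. An algorithm is no-regret if, whatever the others do, its average cost is asymptotically no worse than that of the best fixed action. When rare large costs matter, it is natural to evaluate each episode by CVaR rather than by expectation. This makes learning harder. CVaR is a nonlinear function of the cost distribution, and the opponents can change that distribution at every episode without being seen.

Cardoso & Xu (2019) analyzed CVaR learning with bandit feedback for a single agent. Wang, Shen & Zavlanos (2022a) introduced the game version. Their agents hold their actions fixed for about $T^a$ samples per episode and feed the empirical CVaR to a zeroth-order gradient method, which gives regret $\tilde{\mathcal O}(T^{1-a/4})$. Their two variants and a later momentum method (Wang et al., 2022b) have the same exponent. The approach has since been extended to delays, varying risk levels and networks (Wang et al., 2024; 2025; 2026), with error terms that vanish as the sample size per episode grows. A risk-neutral agent, by contrast, can achieve regret $\tilde{\mathcal O}(\sqrt T)$ with one sample per episode (Hazan & Li, 2016; Bakhtiari et al., 2026).

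In this paper, we ask what is optimal for games like the Cournot market of Wang et al. (2022a). There, a competitor's output moves the price, while the noise in a firm's cost depends only on its own output. We call games with this structure separable. We prove the following minimax regrets.

| Samples per episode | Bound of Wang et al. (2022a) | Unknown separable game | Cournot game, unknown noise law |
|---|---|---|---|
| $1$ | none | $\Theta(T)$ | $\Theta(T)$ |
| constant $n\ge2$ | none | $\Theta(T/\ln T)$ | $\Theta(T/\ln^2T)$ |
| about $T^a$, $0<a<\frac12$ | $\tilde{\mathcal O}(T^{1-a/4})$ | $\Theta(T^{1-a}/\ln T)$ | $\Theta(T^{1-2a}/\ln^2T)$ |
| about $T^a$, $\frac12\le a<1$ | $\tilde{\mathcal O}(T^{1-a/4})$ | $\tilde\Theta(\sqrt T)$ | $\Theta(\ln T)$ |

There are two main challenges. (1) The empirical CVaR of $n$ samples can have bias of order $n^{-1/2}$, and different episodes cannot be merged directly because each has its own unknown shift. We show that polynomial approximation and deconvolution can be combined so that their errors multiply, leaving a bias of order $1/(n\ln T)$. (2) The noise law must be learned separately at each action. We therefore need a bandit algorithm that uses few actions at a time and does not amplify the bias.

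The closest statistical literature concerns repeated measurements. We use the identity of Kotlarski (1967), whose nonvanishing assumptions were relaxed by Evdokimov & White (2012). Neumann (2007) proved consistency of a minimum-distance estimator in this model. Capitao-Miniconi et al. (2024) obtained logarithmic minimax rates for the density of the shift from two measurements. Our target is a nonsmooth functional of the noise, and we need its dependence on a growing number of measurements.

We also borrow several techniques. Unbiased estimation of polynomial approximations is due to Lepski et al. (1999); see also Cai & Low (2011). Vinayak et al. (2019) proved a version of Lemma 4(ii) with an additional polynomial factor. Our hard instances are quantitative, compactly supported versions of the modulated functions with equal higher-order autocorrelations in Yellott & Iverson (1992). Our algorithm for general games follows the cutting and restarting scheme of Hazan & Li (2016).

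Section 2 defines the problem, and Section 3 proves the lower bounds. Section 4 develops the estimator and the algorithm for separable games. Section 5 treats the Cournot game, and Section 6 concludes.

## 2. Problem Definition

We take the view of one agent. It chooses $x$ from a convex body $\mathcal X\subset\mathbb R^d$, the other agents jointly choose $y$, and its cost is $J(x,y,\xi)$ with $\xi$ random. For a fixed risk level $\alpha\in(0,1)$, we use the formula of Rockafellar & Uryasev (2000),
$$\mathrm{CVaR}_\alpha[Z]=\min_{\nu}\Big\{\nu+\tfrac1\alpha\mathbb E(Z-\nu)_+\Big\},\tag{1}$$
and write $C(x,y)=\mathrm{CVaR}_\alpha[J(x,y,\xi)]$. The first two assumptions below are those of Wang et al. (2022a), and the third defines separability.

**Assumption 1.** $J$ is convex in $x$, and $|J|\le U$.

**Assumption 2.** $J$ is $L_0$-Lipschitz in $(x,y)$ for every $\xi$.

**Assumption 3.** $J(x,y,\xi)=f(x,y)+g(x,\xi)$ for some functions $f$ and $g$.

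The objective in (1) is then jointly convex in $(x,\nu)$, and CVaR commutes with adding constants. This gives the following lemma.

**Lemma 1.** *$C$ is convex in $x$, and $C(x,y)=\mathbb EJ(x,y,\xi)+\rho_x$. The risk premium $\rho_x=\mathrm{CVaR}_\alpha[g(x,\xi)-\mathbb Eg(x,\xi)]$ does not depend on $y$.*

At episode $t$, the actions $x_t$ and $y_t$ are chosen simultaneously and may depend on the past. The agent then observes only $J(x_t,y_t,\xi_t^j)$, $j=1,\dots,n_t$, where the $\xi_t^j$ are fresh independent copies of $\xi$. The sample size is either constant or follows the strategy of Wang et al. (2022a),
$$n_t=\lceil bU^2(T-t+1)^a\rceil,\qquad a,b\in(0,1).\tag{2}$$
The regret is
$$\mathrm R(T)=\sum_{t=1}^TC(x_t,y_t)-\min_{x\in\mathcal X}\sum_{t=1}^TC(x,y_t).$$

Let $\mathfrak R_{\rm sep}(T)$ be the minimax value of $\mathbb E\,\mathrm R(T)$ over all opponents and all games satisfying Assumptions 1–3. The agent knows none of $f$, $g$ and the law of $\xi$. Let $\mathfrak R_{\rm Cou}(T)$ be the corresponding value for the Cournot cost
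$$J(x,y,\xi)=1-(2-x-y)x+0.1x+\xi x,\qquad x,y\in[0,1].\tag{3}$$
In this case the agent knows formula (3), and $\xi$ has an arbitrary unknown law on $[0,1]$.

Throughout, $K$ denotes absolute constants and $K_d$ constants depending on $d$; both may change between occurrences. Asymptotic notation refers to $T\to\infty$ with all other problem parameters fixed, and a tilde hides powers of $\ln T$.

## 3. A Lower Bound on the Regret

In game (3), the agent learns at most the sums $y_t+\xi_t^j$. To act well, it needs the mean of the first summand and the CVaR of the second. The next lemma, proved in Appendix A.1, turns ambiguity about this decomposition into regret.

**Lemma 2.** *Let $(\Lambda_+,P_+)$ and $(\Lambda_-,P_-)$ be pairs of laws on $[0,3/4]$. Draw all $y_t\sim\Lambda_\pm$ and $\xi_t^j\sim P_\pm$ independently. Suppose that the two laws of the array $(y_t+\xi_t^j)_{t\le T,\,j\le n_t}$ have total variation distance at most $1/2$. Put $v_\pm=\mathbb E_{\Lambda_\pm}y+\mathrm{CVaR}_\alpha[P_\pm]$ and $D=|v_+-v_-|$. Then*
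$$\mathfrak R_{\rm sep}(T)\ge c_0DT,\qquad \mathfrak R_{\rm Cou}(T)\ge D^2T/32,$$
*where $c_0>0$ depends only on $\mathcal X$, $U$ and $L_0$.*

To construct such pairs, we multiply a smooth density by $1\pm\cos\omega(x-q)$, where $q$ is its $(1-\alpha)$-quantile. The sign changes the CVaR by order $\omega^{-2}$. It also amounts to moving the oscillation by half a period, which the opponent's random shift conceals. The details are in Appendix A.2.

**Lemma 3.** *There are $c,L_1>0$, depending only on $\alpha$, with the following property. For all integers $L\ge L_1$ and $1\le n\le e^{L/4}$, there are laws $\Lambda,P_+,P_-$ on $[1/4,3/4]$ such that:*

*(i) for independent $y\sim\Lambda$ and $\xi^j\sim P_\pm$, the two laws of $(y+\xi^j)_{j\le n}$ have total variation distance at most $e^{-L/2}$;*

*(ii) $\mathrm{CVaR}_\alpha[P_-]-\mathrm{CVaR}_\alpha[P_+]$ is at least $c/(n^2L)$, and at least $c/(nL)$ if $n\ge L^4$.*

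**Theorem 1.** *The following lower bounds hold.*

1. *If $n_t\equiv1$, both minimax regrets are $\Omega(T)$.*
2. *If $n_t$ is any constant, or follows (2), then $\mathfrak R_{\rm sep}=\Omega(T^{1-a}/\ln T)$ and $\mathfrak R_{\rm Cou}=\Omega(T^{1-2a}/\ln^2T)$, with $a=0$ in the constant case.*
3. *For any sample sizes, $\mathfrak R_{\rm sep}=\Omega(\sqrt T)$ and $\mathfrak R_{\rm Cou}=\Omega(\ln T)$.*

*Proof.* For the first claim, let one of $y,\xi$ be zero and the other uniform on $[0,1/2]$. The two assignments give the same observations, and Lemma 2 applies with $D=(1-\alpha)/4$.

For the second, apply Lemma 3 with $L=\lceil5\ln T\rceil$ and $n=\max_tn_t$. The arrays are at distance at most $Te^{-L/2}\le1/2$. Under (2), we have $n\ge L^4$ for large $T$. Hence $D=\Omega(T^{-a}/\ln T)$ in both cases.

For the third, set $\xi=0$. If $2y_t$ is Bernoulli with mean $\frac12\pm\frac1{8\sqrt T}$, Pinsker's inequality and Lemma 2 give $\mathfrak R_{\rm sep}=\Omega(\sqrt T)$. In game (3), let the $y_t$ be Bernoulli with a common mean $p$ drawn uniformly from $[0,1]$. The expected regret is at least $\sum_t\mathbb E\big(x_t-(1.9-p)/2\big)^2$. The Bayes risk for estimating $p$ from $t-1$ draws is $1/(6(t+1))$, so this sum is $\Omega(\ln T)$. ∎

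The opponents in Theorem 1 never react to the agent. They are, however, free to choose their own play, as in the usual meaning of no-regret learning. The proof of Theorem 1 of Wang et al. (2022a) likewise makes no use of the other agents' update rule. Our lower bounds do not concern protocols that all agents are obliged to follow.

## 4. Attaining the Lower Bound

By Lemma 1, a single sample is an unbiased estimate of the part of $C$ that the opponents control. It remains to learn the risk premium. We first do this at a fixed action, and then over the whole action set.

### 4.1 Estimating the Risk Premium

Let $\mathcal P$ be the set of mean-zero laws supported on an interval of length at most one, and write $\rho(P)=\mathrm{CVaR}_\alpha[P]\in[0,1]$. We observe
$$Z_t^j=\theta_t+\varepsilon_t^j,\qquad t\le N,\quad j\le n,\tag{4}$$
where $n\ge2$. The unknown shift $\theta_t\in[-2,2]$ may depend on the past. Given the past and $\theta_t$, the $\varepsilon_t^j$ are independent with law $P\in\mathcal P$. For a tuning parameter $L\ge1$, set
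$$r=\lfloor n/2\rfloor,\quad \kappa=\min\{r,\sqrt{rL}\},\quad \Omega=\max\{L,\sqrt{rL}\},\quad \lambda=\Omega/\kappa\ge1.$$

Polynomials of degree about $\kappa$ will resolve tail probabilities to accuracy $1/\kappa$. Deconvolution up to frequency $\Omega$ will resolve cost values to accuracy $1/\Omega$. We build a surrogate for CVaR whose error is the product of the two, namely $1/(\kappa\Omega)=1/(rL)$. We start with two facts about polynomials, proved in Appendix B.1.

**Lemma 4.** *(i) There is a polynomial $H$ of degree at most $\max\{1,\kappa/2\}$ such that, on $[-1,1]$,*
$$0\le H'\le1,\qquad |H(s)-s_+|\le K\kappa^{-1}(1+\kappa|s|)^{-2}.$$
*(ii) If $\sum_{j=0}^m\beta_j\binom mjp^j(1-p)^{m-j}$ has degree $k\le m/2$ and absolute value at most one on $[0,1]$, then $|\beta_j|\le4e^{2k^2/m}$ for all $j$.*

For $p\in[0,1]$, define
$$G(v,p)=\begin{cases}\alpha(1-p),&v<0,\\ (1-\alpha)p+(\alpha-v)_+-H(p-v),&0\le v\le1,\\ (1-\alpha)p,&v>1.\end{cases}$$
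This is a polynomial in $p$ of degree at most $r$. Hence there is a unique function $\tilde G(v,\cdot)$ on $\{0,1/r,\dots,1\}$ with $G(v,p)=\mathbb E\,\tilde G(v,\mathrm{Bin}(r,p)/r)$.

Let $S_P(z)=P((z,\infty))$. In episode $t$, subtract the average of $Z_t^{r+1},\dots,Z_t^{2r}$ from each of $Z_t^1,\dots,Z_t^r$. Let $\hat S_t(z)$ be the fraction of these $r$ residuals that exceed $z$. The surrogate and its empirical counterpart are
$$\psi_P(u)=\int_{\mathbb R} G\big(\alpha+\lambda z,S_P(u+z)\big)\,dz,\qquad \Psi_t(u)=\int_{\mathbb R}\tilde G\big(\alpha+\lambda z,\hat S_t(u+z)\big)\,dz.$$
To obtain compact support, define $\mathcal D\psi(u)=\psi(u)-\frac12\psi(u+4)-\frac12\psi(u-4)$, and put $\varphi_P=\mathcal D\psi_P$ and $\Phi_t=\mathcal D\Psi_t$. The next lemma is proved in Appendix B.2.

**Lemma 5.** *Let $P,Q\in\mathcal P$, and let $q\in[-1,1]$ be a $(1-\alpha)$-quantile of $P$.*

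*(i) For all $u$, $\ -K/(rL)\le\psi_P(u)-\alpha\rho(P)\le\frac\lambda2(u-q)^2+K/(rL)$.*

*(ii) The functions $\varphi_P$ and $\Phi_t$ vanish outside $[-6,6]$ and have Lipschitz constants at most $2$ and $8e^L$, respectively. On $[-2,2]$, we have $\varphi_P-\varphi_Q=\psi_P-\psi_Q$.*

*(iii) The conditional mean of $\Phi_t(u)$ is $\Phi_P(u):=\mathbb E\varphi_P(u+\bar\varepsilon)$, where $\bar\varepsilon$ is the average of $r$ independent draws from $P$.*

To remove $\bar\varepsilon$, we need information about its law. Let $m_P(z)=\mathbb E_Pe^{iz\varepsilon}$ for $z\in\mathbb C$, and define
$$B_P(z)=m_P(z)m_P(-z),\qquad A_P(z)=m_P'(z)m_P(-z).$$
With $B_t(z)=e^{iz(Z_t^1-Z_t^2)}$ and $\bar Z=\frac1N\sum_tZ_t^1$, the empirical versions are
$$\bar B=\frac1N\sum_tB_t,\qquad \bar A=\frac iN\sum_t(Z_t^1-\bar Z)B_t,\qquad \bar\Phi=\frac1N\sum_t\Phi_t.$$

We regard $\Sigma(P)=(A_P,B_P,\Phi_P)$ and $\bar\Sigma=(\bar A,\bar B,\bar\Phi)$ as elements of a Hilbert space. The first two components carry the $L^2$ norm for normalized arc length on $|z|=8L$. The third carries the $H^1(\mathbb R)$ norm.

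The estimator is $\hat\rho=\rho(\hat Q)$, where $\hat Q\in\mathcal P$ minimizes $\|\Sigma(Q)-\bar\Sigma\|$ up to $N^{-1/2}$. For measurability, take the first such law in a fixed sequence whose image is dense in $\Sigma(\mathcal P)$. The key step is the following stability bound, proved in Appendix B.3.

**Lemma 6.** *For all $P,Q\in\mathcal P$,*
$$\alpha|\rho(P)-\rho(Q)|\le\frac K{rL}+e^{KL}\|\Sigma(P)-\Sigma(Q)\|.$$

**Theorem 2.** *In model (4), for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
$$|\hat\rho-\rho(P)|\le\frac K\alpha\left(\frac1{nL}+e^{KL}\sqrt{\frac{\ln(8/\gamma)}N}\right).$$

*Proof.* The sequences $B_t-B_P$, $\Phi_t-\Phi_P$, $\varepsilon_t^1$ and $iZ_t^1B_t-i\theta_tB_P-A_P$ are martingale differences of norm at most $e^{KL}$. Moreover,
$$\bar A-A_P=\frac1N\sum_t\big(iZ_t^1B_t-i\theta_tB_P-A_P\big)-\frac{iB_P}N\sum_t\varepsilon_t^1-i\bar Z(\bar B-B_P).$$
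A sum of $N$ Hilbert-space martingale differences of norm at most $\beta$ has norm above $s$ with probability at most $2e^{-s^2/(2N\beta^2)}$ (Pinelis, 1994, Theorem 3.5). Thus $\|\bar\Sigma-\Sigma(P)\|\le e^{KL}\sqrt{\ln(8/\gamma)/N}$ with probability at least $1-\gamma$. Since $\|\Sigma(\hat Q)-\Sigma(P)\|\le2\|\bar\Sigma-\Sigma(P)\|+N^{-1/2}$, Lemma 6 gives the claim. ∎

If $n\le N^a$ with $a<1/2$, taking $L$ to be a small multiple of $\ln N$ gives error $\mathcal O(1/(n\ln N))$. The noise may have atoms, and its characteristic function may have zeros.

### 4.2 Learning in an Unknown Separable Game

Algorithm 1, given in Appendix C, works in stages. In each stage, it plays a finite net of polylogarithmic size and learns the risk premium at each net point. When some point near the center of the current region has performed badly, it cuts away a constant fraction of the region. When every fixed action has performed worse than the agent, it restarts. The regret accumulated before a restart is nonpositive, so only the last $\mathcal O(\ln T)$ nets contribute.

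**Lemma 7.** *Let Assumptions 1–3 hold, and let $T\ge3$, $L\ge1$ and $n_t\ge n\ge2$. With probability at least $1-1/T$, Algorithm 1 satisfies*
$$\mathrm R(T)\le\frac{KU}\alpha\left(\frac T{nL}+K_de^{KL}\sqrt T(\ln T)^{K_d}\right).$$

The proof is in Appendix C. The first term does not depend on the dimension.

**Theorem 3.** *For constant $n\ge2$, $\mathfrak R_{\rm sep}=\Theta(T/\ln T)$. Under (2), $\mathfrak R_{\rm sep}=\Theta(T^{1-a}/\ln T)$ if $a<1/2$, and $\mathfrak R_{\rm sep}=\tilde\Theta(\sqrt T)$ if $a\ge1/2$.*

*Proof.* Theorem 1 gives the lower bounds. For constant $n$, apply Lemma 7 with $L$ a small multiple of $\ln T$.

Under (2), run the algorithm separately, with horizon $2^j$, on each block of episodes with $2^j\le T-t+1<2^{j+1}$. In this block, $n_t\ge bU^22^{ja}$. The blocks with bounded $j$ cost $\mathcal O(1)$ in total. If $a<1/2$, take $L$ to be a sufficiently small multiple of $j$. Block $j$ then has expected regret $\mathcal O(2^{j(1-a)}/j)$, and the sum over blocks is $\mathcal O(T^{1-a}/\ln T)$. If $a\ge1/2$, take $L=1$. ∎

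For example, regret $\mathcal O(T^{3/4})$ is attained at $a=1/4$. The bound $\tilde{\mathcal O}(T^{1-a/4})$ approaches this exponent only as $a\to1$.

## 5. The Cournot Game

In game (3), we have $C(x,y)=1+x^2+x(y+\mathrm{CVaR}_\alpha[\xi]-1.9)$. Whenever $x_t>0$, the agent can recover $Z_t^j=y_t+\xi_t^j$ from its costs. This is model (4) with $\theta_t=y_t+\mathbb E\xi$.

Let $n=n_{\lceil T/2\rceil}$. Let $\hat\rho_t$ be the estimator of Theorem 2 based on $n$ samples from each of the first $\min\{t-1,\lceil T/2\rceil\}$ episodes, with $\hat\rho_1=0$. Starting from $x_1=1$, the agent takes projected gradient steps as in Hazan et al. (2007):
$$\hat g_t=2x_t+Z_t^1+\hat\rho_t-1.9,\qquad x_{t+1}=\mathrm{Proj}_{[1/T,1]}(x_t-\hat g_t/t).$$

**Theorem 4.** *For constant $n\ge2$, $\mathfrak R_{\rm Cou}=\Theta(T/\ln^2T)$. Under (2), $\mathfrak R_{\rm Cou}=\Theta(T^{1-2a}/\ln^2T)$ if $a<1/2$, and $\mathfrak R_{\rm Cou}=\Theta(\ln T)$ if $a\ge1/2$.*

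*Proof.* By Theorem 1, only the upper bounds remain. Restricting the comparator $x$ to the grid $\{1/T,2/T,\dots,1\}$ costs at most $K$. Put $u_t=x_t-x$ and $e_t=\hat\rho_t-\mathrm{CVaR}_\alpha[\xi-\mathbb E\xi]$. Then
$$C(x_t,y_t)-C(x,y_t)=(\hat g_t-\varepsilon_t^1-e_t)u_t-u_t^2.$$
The projection is nonexpansive, so $\hat g_tu_t\le\frac t2(u_t^2-u_{t+1}^2)+K/t$. Summing gives $\sum_t\hat g_tu_t\le\frac12\sum_tu_t^2+K\ln T$. Using $-e_tu_t\le e_t^2+u_t^2/4$, the regret against $x$ is at most
$$K\ln T+\sum_te_t^2+Y(x),\qquad Y(x)=-\sum_t\big(\varepsilon_t^1u_t+u_t^2/4\big).$$
Hoeffding's lemma gives $\mathbb Ee^{Y(x)}\le1$, so the expected maximum of $Y$ over the grid is at most $\ln T$. Integrating the tail bound of Theorem 2, we obtain
$$\mathbb E\,\mathrm R(T)\le\frac K{\alpha^2}\left(\frac T{n^2L^2}+e^{KL}\ln T\right).$$
Take $L=1$ if $a\ge1/2$, and a sufficiently small multiple of $\ln T$ otherwise. ∎

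The curvature of the Cournot cost thus squares the estimation error. As usual in minimax results, the hard noise laws depend on $T$. We do not claim that the uniform law used in the experiments of Wang et al. (2022a) is itself hard.

## 6. Conclusion

We determined the minimax CVaR regret in separable games and in the Cournot game, for constant sample sizes and for the sampling strategy (2). The rates are sharp up to constant factors, except for logarithmic factors in the $\sqrt T$ regime. Two samples per episode are necessary and sufficient for no-regret learning, while no constant number of samples improves on linear regret by more than logarithmic factors. Our upper bounds rely on separability and concern statistical cost only; we have not made the estimator or Algorithm 1 computationally efficient.

## A. Proofs of Key Results Supporting Theorem 1

### A.1 Proof of Lemma 2

Let $\phi$ be an affine map from $\mathcal X$ onto $[0,1]$. Consider one opponent with actions in $[0,1]$ and the cost
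$$J=c_1\phi(x)\Big(y+\xi-\frac{v_++v_-}2\Big).$$
Assumptions 1–3 hold for a sufficiently small $c_1>0$ depending on $\mathcal X,U,L_0$. In this game and in game (3), $x_t$ is a randomized function of the earlier sums $y_s+\xi_s^j$. It is therefore independent of $y_t$, and its two laws have common mass at least $1/2$.

In the affine game, the expected excess cost of an action $x$ is $\frac12c_1D\phi(x)$ under one hypothesis and $\frac12c_1D(1-\phi(x))$ under the other. The two expected regrets thus sum to at least $c_1DT/4$.

In game (3), the expected excess cost is $(x-x_\pm)^2$, where $x_\pm=(1.9-v_\pm)/2\in[0,1]$. Since $(x-x_+)^2+(x-x_-)^2\ge D^2/8$, the two expected regrets sum to at least $D^2T/16$. ∎

### A.2 Proof of Lemma 3

The spectrum of a function is the support of its Fourier transform, and $\operatorname{sinc}x=(\sin x)/x$. The constants $c,\ell_0,\omega_0$ below depend only on $\alpha$.

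**Step 1: the envelope.** The function $h_1(x)=\operatorname{sinc}^2x+\operatorname{sinc}^2(x+1)$ is positive and has spectrum in $[-2,2]$. It and its first three derivatives are bounded by $K/(1+x^2)$.

Let $\chi$ be the density proportional to $\operatorname{sinc}^{2L}(16x)$. Its spectrum lies in $[-32L,32L]$, and its mass outside $[-\frac14,\frac14]$ is at most $4(16\operatorname{sinc}^21)^{-L}\le e^{-L}$. Fix a smooth $\eta:\mathbb R\to[0,1]$ equal to one on $[-\frac12,\frac12]$ and zero outside $[-\frac34,\frac34]$. Then $w=\eta*\chi$ is at least $1/2$ on $[-\frac14,\frac14]$ and at most $e^{-L}$ outside $[-1,1]$. It and its first three derivatives are bounded by $K$.

For $\ell\ge1$, let $h$ be $h_1(x)w(x/\ell)$ normalized in $L^2$, and let $p=h^2$. The normalizing factor lies between two positive absolute constants. The spectrum of $h$ lies in $[-\beta,\beta]$, where $\beta=2+32L/\ell$. Moreover,
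$$\|h'\|_2\le K,\qquad |p^{(j)}(x)|\le\frac K{(1+x^2)^2}\ \ (0\le j\le3),\qquad \int_{|x|>\ell}(1+|x|)p(x)\,dx\le Ke^{-2L}.\tag{5}$$
By (5), the $(1-\alpha)$-quantile $q$ of $p$ is bounded in terms of $\alpha$. Hence $p\ge c$ on $[q-1,q+1]$ whenever $\ell\ge\ell_0$.

**Step 2: the CVaR gap.** Let $\omega>2\beta$. Since the spectrum of $p$ lies in $[-2\beta,2\beta]$, both functions
$$p_\pm(x)=p(x)\big(1\pm\cos\omega(x-q)\big)$$
are densities. Let $\Pi_\pm(\nu)=\alpha\nu+\int(x-\nu)_+p_\pm(x)\,dx$. Repeated integration by parts, using (5), gives
$$\int_0^\infty p(q+s)\cos\omega s\,ds=\mathcal O(\omega^{-2}),\qquad \int_0^\infty sp(q+s)\cos\omega s\,ds=-\frac{p(q)}{\omega^2}+\mathcal O(\omega^{-3}),$$
with absolute constants. Therefore $\Pi_-'(q)=\mathcal O(\omega^{-2})$ and $\Pi_-(q)-\Pi_+(q)=2p(q)\omega^{-2}+\mathcal O(\omega^{-3})$.

For large $\omega$, the density $p_-=\Pi_-''$ has mass at least $2\pi c/\omega$ on each of the two intervals of length $2\pi/\omega$ adjacent to $q$. So $\Pi_-$ is minimized within $2\pi/\omega$ of $q$. Convexity then gives $\min\Pi_-\ge\Pi_-(q)-\mathcal O(\omega^{-3})$. By (1),
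$$\mathrm{CVaR}_\alpha[p_-]-\mathrm{CVaR}_\alpha[p_+]\ge c\,\omega^{-2}\qquad\text{for }\omega\ge\omega_0.\tag{6}$$

**Step 3: indistinguishability.** Draw $y\sim p$ and $\xi^j\sim p_\pm$ independently. For $z\in\mathbb R^n$, define
$$g_z(y)=p(y)\prod_jp(z_j-y),\qquad k_z(y)=\prod_j\big(1+\cos\omega(z_j-y-q)\big).$$
The two densities of $(y+\xi^j)_j$ at $z$ are $\int g_z(y)k_z(y)\,dy$ and $\int g_z(y)k_z(y+\pi/\omega)\,dy$. Since $k_z$ is a nonnegative trigonometric polynomial, its Fourier coefficients are bounded by its average $\bar k_z$ over a period.

The function $g_z$ is entire, is real on the real line, and decays in horizontal strips. Shifting the contour by $\tau>0$, we bound the difference of the two densities by
$$2\bar k_z\sum_{l\ne0}\Big|\int g_z(y)e^{il\omega y}dy\Big|\le\frac{4\bar k_z}{e^{\omega\tau}-1}\int|g_z(y+i\tau)|\,dy.$$

The function $|p(x\pm i\tau)|=h(x+i\tau)h(x-i\tau)$ also has spectrum in $[-2\beta,2\beta]$. For every $s$, its integral against $1+\cos\omega(x-s)$ therefore equals
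$$I(\tau)=\int|h(x+i\tau)|^2dx=\frac1{2\pi}\int|\hat h(u)|^2\cosh(2\tau u)\,du.$$
Write $\bar k_z$ as an average of $k_z(s)$, and integrate first over $z$ and then over $y$. This shows that the total variation distance is at most
$$\frac{2I(\tau)^{n+1}}{e^{\omega\tau}-1}.\tag{7}$$
We always have $I(\tau)\le e^{2\beta\tau}$. If $\beta\tau\le1$, we also have $I(\tau)\le1+4\tau^2\|h'\|_2^2\le e^{K\tau^2}$.

If $n<L^4$, take $\ell=L$, so that $\beta=34$, and $\omega=\max\{\omega_0,70(n+1)\}$. Then (7) tends to zero as $\tau\to\infty$.

If $n\ge L^4$, take $\ell=\ell_0$, $\tau=\sqrt{L/n}$ and $\omega=K'\sqrt{nL}$, with $K'$ a large absolute constant. For large $L$, we have $\beta\tau\le1$ and $\omega>\max\{2\beta,\omega_0\}$, and (7) is at most $e^{-L}$.

**Step 4: compact support.** Clip all variables to $[-\ell,\ell]$. By (5), this adds at most $Kne^{-2L}$ to the distance and changes each CVaR by at most $Ke^{-2L}/\alpha$. Since $n\le e^{L/4}$, both effects are negligible for large $L$. Finally, apply the map $x\mapsto\frac12+x/(4\ell)$. By (6), the gap is at least $c/(\ell\omega^2)$, which gives both bounds in (ii). ∎

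## B. Proofs of Key Results Supporting Theorem 2

### B.1 Proof of Lemma 4

(i) If $\kappa<4$, take $H(s)=s/2$. Otherwise, let $j$ be the largest odd integer with $4j-2\le\kappa/2$, so that $j\ge\kappa/20$. The Chebyshev polynomial $T_j$ satisfies $|T_j(s)|=|\sin(j\arcsin s)|\le\min\{1,j|s|\}$, and $|T_j(s)|\ge2j|s|/\pi$ for $|s|\le1/j$.

Let $V$ have density proportional to $(T_j(s)/s)^4$ on $[-1,1]$. This density is an even polynomial of degree $4j-4$, bounded by $Kj(1+j|s|)^{-4}$. On $[-1,1]$, the function $H(s)=\mathbb E(s-V)_+$ is a polynomial of degree $4j-2$ with $0\le H'\le1$. By symmetry, $H(s)-s_+=\mathbb E(V-|s|)_+$. Integrating the density bound twice proves the claim.

(ii) Call the polynomial $F$. The coefficients $\beta_0=F(0)$ and $\beta_m=F(1)$ have absolute value at most one. For $0<j<m$, put $p=j/m$, $Y=1-p+pe^{i\vartheta}$ and $w=pe^{i\vartheta}/Y$. The $j$th Fourier coefficient of $Y^mF(w)$ in $\vartheta$ is $\beta_j\binom mjp^j(1-p)^{m-j}$.

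With $s=2\sqrt{p(1-p)}\,|\sin(\vartheta/2)|$, we have $|Y|^2=1-s^2$ and $|w|+|1-w|=1/|Y|$. So $w$ lies on the Bernstein ellipse of $[0,1]$ with parameter $\varrho=(1+s)/|Y|$, and Bernstein's inequality gives $|F(w)|\le\varrho^k$. For $v=mp(1-p)$ and $|\vartheta|\le\pi$, it follows that
$$|Y^mF(w)|\le e^{ks-ms^2/4}\le e^{2k^2/m-ms^2/8}\le e^{2k^2/m}e^{-v\vartheta^2/(2\pi^2)}.$$
The average of the last expression over $\vartheta$ is at most $e^{2k^2/m}\sqrt{\pi/(2v)}$. The standard Stirling bound $\binom mjp^j(1-p)^{m-j}\ge(8v)^{-1/2}$ now yields $|\beta_j|\le2\sqrt\pi\,e^{2k^2/m}$. ∎

### B.2 Proof of Lemma 5

(i) Write $S=S_P$. Since $P$ has mean zero,
$$\Pi(\nu):=\alpha\nu+\mathbb E(\varepsilon-\nu)_+=\alpha\int_{-\infty}^\nu(1-S)+(1-\alpha)\int_\nu^\infty S.$$
Its minimum is $\Pi(q)=\alpha\rho(P)$. The derivative of $z\mapsto\Pi(u+z)+\lambda z^2/2$ is $-Y(z)$, where $Y(z)=S(u+z)-\alpha-\lambda z$ is decreasing. Hence
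$$\min_z\Big\{\Pi(u+z)+\frac\lambda2z^2\Big\}=\Pi(u)-\int_0^\infty Y_+-\int_{-\infty}^0(-Y)_+.\tag{8}$$
The left side lies between $\alpha\rho(P)$ and $\alpha\rho(P)+\lambda(u-q)^2/2$.

Now replace $H(s)$ by $s_+$ in $G$. The result is $(1-\alpha)p-(p-v)_+$ for $v\ge\alpha$, and $\alpha(1-p)-(v-p)_+$ for $v<\alpha$. With this replacement, $\psi_P(u)$ equals the right side of (8). If $z_0$ is the point where $Y$ changes sign, then $|Y(z)|\ge\lambda|z-z_0|$. By Lemma 4(i), the replacement changes $\psi_P(u)$ by at most
$$\int\frac{K\,dz}{\kappa(1+\kappa\lambda|z-z_0|)^2}=\frac{2K}{\lambda\kappa^2}=\frac{2K}{rL}.$$

(ii) We have $|\partial_pG|\le1$. The coefficients of $\partial_pG$ in the Bernstein basis of degree $r-1$ are $r\big[\tilde G(v,\frac{j+1}r)-\tilde G(v,\frac jr)\big]$. If $\kappa\ge4$, Lemma 4(ii) bounds them by $4e^{\kappa^2/r}\le4e^L$. If $\kappa<4$, then $G$ is affine in $p$ and $\tilde G=G$.

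Every survival function satisfies $\int|S(u+z)-S(u'+z)|\,dz=|u-u'|$. Hence $\psi_P$ is $1$-Lipschitz and $\Psi_t$ is $4e^L$-Lipschitz.

Suppose that $u\ge2$. For $z\ge-1$, we have $S_P(u+z)=0$. For $z<-1$, we have $\alpha+\lambda z<0$. Thus, up to a constant independent of $P$ and $u$,
$$\psi_P(u)=\alpha\int_{-\infty}^{u-1}(1-S_P)=\alpha(u-1).$$
Likewise, for $u\le-2$, $\psi_P(u)$ equals $-(1-\alpha)(u+1)$ up to such a constant. The residuals also lie in $[-1,1]$, and $\tilde G=G$ for $v\notin[0,1]$. The same calculation therefore shows that $\Psi_t$ is affine on both half-lines. All claims follow from the definition of $\mathcal D$.

(iii) Let $\bar\varepsilon$ be the average noise in the second block. Given $\bar\varepsilon$ and the past, $r\hat S_t(z)$ is binomial with parameters $r$ and $S_P(z+\bar\varepsilon)$. So the conditional mean of $\Psi_t(u)$ is $\psi_P(u+\bar\varepsilon)$. It remains to apply $\mathcal D$ and average over $\bar\varepsilon$. ∎

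### B.3 Proof of Lemma 6

Put $\delta=\|\Sigma(P)-\Sigma(Q)\|$, and write $X\lesssim Y$ for $X\le e^{KL}Y$. We use the following consequence of Cartan's minimum modulus estimate (Levin, 1964, Chapter I, Theorem 11).

*If $F$ is entire, $F(0)=1$ and $|F(z)|\le e^{4|z|}$, then for every $s>0$ there is a circle centered at zero, with radius in $[s,2s]$, on which $|F|\ge e^{-Ks}$.*

**Step 1: characteristic functions.** By Cauchy's formula, $|A_P-A_Q|$ and $|B_P-B_Q|$ are at most $2\delta$ on $|z|\le4L$. Apply the minimum modulus estimate to $B_PB_Q$ with $s=2L$. On the resulting circle, each of the four factors $m_P(\pm z)$, $m_Q(\pm z)$ has modulus between $e^{-KL}$ and $e^{4L}$. Therefore, on this circle,
$$\Big|\Big(\frac{m_P}{m_Q}\Big)'\Big|=\Big|\frac{m_P}{m_Q}\Big|\,\Big|\frac{A_P}{B_P}-\frac{A_Q}{B_Q}\Big|\lesssim\delta.$$
Integrating along the circle gives a constant $c_*\in\mathbb C$ with $|m_P-c_*m_Q|\lesssim\delta$ there. The maximum principle extends this bound to the enclosed disc. At zero it gives $|1-c_*|\lesssim\delta$, so $|m_P-m_Q|\lesssim\delta$ on the disc.

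Both laws have mean zero, so $(m_P-m_Q)/z^2$ is entire. Another use of the maximum principle yields
$$|m_P(z)-m_Q(z)|\lesssim\delta|z|^2\qquad(|z|\le2L).\tag{9}$$

**Step 2: deconvolution.** Write $\hat\varphi(z)=\int\varphi(u)e^{-izu}du$ and $M_P(z)=m_P(z/r)^r$. Lemma 5(iii) gives $\hat\Phi_P=M_P\hat\varphi_P$, so
$$M_P(\hat\varphi_P-\hat\varphi_Q)=(\hat\Phi_P-\hat\Phi_Q)-\hat\varphi_Q(M_P-M_Q).\tag{10}$$
We claim that
$$\int_{-\Omega}^\Omega|\hat\varphi_P-\hat\varphi_Q|\lesssim\delta.\tag{11}$$

First suppose that $r\le L$, so that $\Omega=L$. Choose a circle with radius in $[L,2L]$ on which $|M_P|\ge e^{-KL}$. On it, (9) gives $|M_P-M_Q|\lesssim\delta$. Compact support gives $|\hat\Phi_P-\hat\Phi_Q|\lesssim\delta$ and $|\hat\varphi_Q|\lesssim1$. By (10) and the maximum principle, $|\hat\varphi_P-\hat\varphi_Q|\lesssim\delta$ on the disc, which proves (11).

Now suppose that $r>L$, so that $\Omega=\sqrt{rL}<r$. For real $|z|\le\Omega$,
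$$|M_P(z)|\ge\Big(1-\frac{z^2}{2r^2}\Big)^r\ge e^{-L},\qquad |M_P(z)-M_Q(z)|\lesssim r\delta\,\frac{\Omega^2}{r^2}=L\delta.$$
The Cauchy–Schwarz inequality gives $\int_{\mathbb R}|\hat\varphi|\le K\|\varphi\|_{H^1}$ for every $\varphi\in H^1$. Integrating (10) therefore proves (11) in this case too.

**Step 3: comparison of the premiums.** Let $q$ be a $(1-\alpha)$-quantile of $P$. For every real $s$,
$$(\varphi_Q-\varphi_P)(q+s)\ge\alpha\big(\rho(Q)-\rho(P)\big)-\frac K{rL}-K\lambda s^2.\tag{12}$$
For $|s|\le1$, this follows from Lemma 5(i) and (ii). For $|s|>1$, it holds because $\varphi_P$, $\varphi_Q$ and $\rho$ are bounded by absolute constants and $\lambda\ge1$.

Let $\zeta$ have density proportional to $\operatorname{sinc}^4(s/4)$. It has a finite second moment, and its characteristic function vanishes outside $[-1,1]$. Substitute $s=\zeta/\Omega$ in (12) and take expectations. By Fourier inversion and (11), the left side is at most $e^{KL}\delta$. Since $\lambda/\Omega^2=1/(rL)$, we obtain
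$$\alpha\big(\rho(Q)-\rho(P)\big)\le\frac K{rL}+e^{KL}\delta.$$
Exchanging $P$ and $Q$ finishes the proof. ∎

## C. Proofs of Key Results Supporting Algorithm 1

Rescale the costs to $[0,1]$. Set $\mu=K/(\alpha nL)$ and $\sigma=e^{KL}\sqrt{\ln T}/\alpha$. By Theorem 2, for large enough $K$, the estimate of $\rho_x$ from $N$ plays of $x$ has error at most $\mu+\sigma/\sqrt N$ with probability at least $1-T^{-6}$.

Let $\mathbb B_s$ be the ball of radius $s$ centered at zero. Let $c_d$ be the volume of the cap $\{x\in\mathbb B_1:x_1\ge3/4\}$ divided by the volume of $\mathbb B_d$. Define, in order,
$$k_*=\Big\lceil3+\frac{d\ln T}{c_d}\Big\rceil,\qquad \epsilon=\frac1{3600\,dk_*^2},\qquad M=\Big(1+\frac{16d}\epsilon\Big)^d,\qquad p_0=\frac\epsilon{12M^2},$$
$$\Gamma=\frac{KM^2\sigma\sqrt T}{p_0},\qquad \mathcal E=\mu T+\Gamma,\qquad \Delta=36\mathcal E,\qquad W=100k_*\Delta.$$
These choices give $dk_*\epsilon W=\mathcal E$. We will show that $\mathrm R(T)\le14\mu T+8k_*\Gamma$, which implies Lemma 7. We may assume that $\mu\le1$ and $\Gamma\le T$, since otherwise this bound is trivial. In particular, $M\le T$.

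### C.1 Playing a Finite Set

A stage uses a set $\mathcal S\subset\mathcal X$ of at most $M$ arms and starts with no data. The agent's advantage over an action $x\in\mathcal X$ is the convex function
$$F(x)=\sum_t\big[C(x,y_t)-C(x_t,y_t)\big],$$
where the sum runs over the episodes of the stage so far.

If arm $x$ has been played $N$ times, let $\underline\rho_x=(\hat\rho_x-\mu-\sigma/\sqrt N)_+$, with $\underline\rho_x=0$ for $N=0$. The loss recorded in episode $t$ is $l_t=J(x_t,y_t,\xi_t^1)+\underline\rho_{x_t}\in[0,2]$, where $\underline\rho$ uses earlier episodes only.

All arms are initially *active*. In each episode, each active arm is selected as a *probe* with probability $p_0$. With the remaining probability, the bandit algorithm EXP3.P selects an arm from all of $\mathcal S$ and receives $l_t$. For an active arm $x$, put
$$\hat F(x)=\frac1{p_0}\sum_{t:\ x\text{ probed}}l_t-\sum_tl_t.$$
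When $\hat F(x)$ reaches $W$, the arm becomes inactive, $\hat F(x)$ is fixed at $W$, and EXP3.P is restarted.

We use the following guarantee. With horizon $T$, at most $M$ arms and adaptively chosen losses in $[0,2]$, EXP3.P has regret at most $K\sqrt{MT\ln(MT/\gamma)}$ with probability at least $1-\gamma$ (Auer et al., 2002; Bubeck & Cesa-Bianchi, 2012, Section 3.2). Padding with zero losses and a union bound extend this to all prefixes.

**Lemma 8.** *With probability at least $1-T^{-2}$, the following hold for all $x\in\mathcal S$ after every number $m$ of episodes of the stage:*

*(i) $F(x)\ge-4\mu m-\Gamma-\epsilon W$;*

*(ii) $|\hat F(x)-\min\{F(x),W\}|\le9\mathcal E$;*

*(iii) $F(x)\le2W$ if $x$ was active at the start of the last episode.*

*Proof.* We work on the event that Theorem 2, the EXP3.P guarantee and the Azuma bounds below hold for all arms and time intervals. A union bound gives the stated probability.

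On this event, $0\le\rho_x-\underline\rho_x\le\min\{1,2\mu+2\sigma/\sqrt N\}$. Over any $m'$ episodes, these deficits at the played arms sum to at most $2\mu m'+K\sigma\sqrt{MT}$. Each arm is probed at most $p_0m+K\sqrt{T\ln T}$ times. If $\underline\rho$ is replaced by $\rho$ in the formula for $\hat F$, then $\hat F(x)-F(x)$ becomes a martingale with increments at most $K/p_0$. Hence, until $\hat F(x)$ is fixed at $W$,
$$|\hat F(x)-F(x)|\le4\mu T+\Gamma.\tag{13}$$
Since $\hat F(x)$ increases by at most $2/p_0$ per episode, (iii) follows.

Next, consider an initial part $I$ of a segment between restarts of EXP3.P. Let $F_I$ be the contribution of $I$ to $F$, and let $\mathcal A$ be the set of arms active during $I$. We bound the regret in the EXP3.P episodes by its guarantee, the deficit bound and Azuma's inequality. We compare the regret in the probes with its conditional mean. This gives
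$$-F_I(x)\le2\mu|I|+K\sigma\sqrt{MT}+p_0\sum_{x'\in\mathcal A}\big(F_I(x')-F_I(x)\big).$$
By induction over segments, (i) holds at the start of $I$, so $F(x')\ge-W$ at that time. Together with (iii), this gives $F_I(x')\le3W$. Since $p_0M\le1/2$, we conclude that
$$F_I(x)\ge-4\mu|I|-2K\sigma\sqrt{MT}-6p_0MW.$$

There are at most $2M$ segments, and summing over them proves (i). The same sum shows that $F(x)$ falls by at most $5\mathcal E$ after $x$ becomes inactive. Combining this with (13) proves (ii). ∎

### C.2 A Convex Minorant for One Stage

A stage is run on a convex body $\mathcal K\subset\mathcal X$. By John's theorem, we may choose affine coordinates in which $\mathbb B_1\subset\mathcal K\subset\mathbb B_d$. Let $\mathcal S$ be a maximal $\epsilon/4$-separated subset of $\mathcal X\cap\mathbb B_{2d}$. It is an $\epsilon/4$-net with at most $M$ points.

The stage is *complete* as soon as an arm in $\mathbb B_{1/2}$ becomes inactive. In the coordinates of the stage, define
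$$F^\flat(x)=\min_{w\in\mathcal X}\big\{F(w)+8W\|x-w\|\big\},$$
$$\hat F^\flat(x)=\min\Big\{W,\ \min_{w\in\mathcal S}\big\{\hat F(w)+8W\|x-w\|\big\}\Big\}.$$
The function $F^\flat$ is convex, continuous and at most $F$ on $\mathcal X$. The function $\hat F^\flat$ is known to the agent.

**Lemma 9.** *On the event of Lemma 8, after every number $m$ of episodes of the stage, the following hold on $\mathcal K$:*
$$F\ge-8\mu m-2\Gamma-6\epsilon W,\qquad F^\flat\ge-\Delta,\qquad |\hat F^\flat-\min\{F^\flat,W\}|\le\Delta.$$
*At completion, $F^\flat\ge W-\Delta$ on a subset of $\mathcal K$ of relative volume at least $c_d$.*

*Proof.* The convex hull of $\mathcal S\cap\mathbb B_{1/2}$ contains $\mathbb B_{1/4}$. By Lemma 8(iii), $F\le2W$ on this ball.

For $w\in\mathcal X\cap\mathbb B_{2d}$, choose $w'\in\mathcal S$ within $\epsilon/4$ of $(1-\epsilon)w$. Then $w'=(1-\epsilon)w+\epsilon v$ for some $v\in\mathbb B_{1/4}$, so
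$$F(w')\le(1-\epsilon)F(w)+2\epsilon W,\qquad \|w'-w\|\le3d\epsilon.\tag{14}$$
With Lemma 8(i), this proves the first inequality on all of $\mathcal X\cap\mathbb B_{2d}$. In particular, $F\ge-\Delta$ there.

If $\|w\|>2d$, convexity along the segment $[0,w]$ gives $F(w)\ge-3W\|w\|$. For $x\in\mathcal K$, we have $\|x-w\|\ge\|w\|/2$, and hence $F(w)+8W\|x-w\|\ge W$. Such points therefore do not affect $\min\{F^\flat,W\}$ on $\mathcal K$, and the second inequality follows.

By (14), restricting the remaining points $w$ to $\mathcal S$ changes $\min\{F^\flat,W\}$ by at most $3\epsilon W+24d\epsilon W\le27\mathcal E$. Replacing $F$ by $\hat F$ changes it by at most $9\mathcal E$. This proves the third inequality.

At completion, $F\ge W-9\mathcal E$ at some point of $\mathbb B_{1/2}$. A subgradient at that point gives a unit vector $u$ such that $F(w)\ge W-9\mathcal E$ whenever $\langle u,w\rangle\ge1/2$. Let $x\in\mathbb B_1$ satisfy $\langle u,x\rangle\ge3/4$. Every $w\in\mathcal X\cap\mathbb B_{2d}$ with $\langle u,w\rangle<1/2$ has $F(w)+8W\|x-w\|\ge2W-\Delta$. Hence $F^\flat\ge W-\Delta$ on this cap. ∎

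### C.3 Proof of Lemma 7

> **Algorithm 1: Risk-averse learning in separable games**
>
> 1. Start a *phase* with $k=1$ and $\mathcal K_1=\mathcal X$.
> 2. Run stage $k$ on $\mathcal K_k$. After each episode, form $\hat V=\sum_{j\le k}\hat F_j^\flat$, using the final values of the completed stages of this phase.
> 3. If $\hat V>W/4$ everywhere on $\mathcal K_k$, end the phase and return to line 1.
> 4. Otherwise, if the stage is complete, set $\mathcal K_{k+1}=\operatorname{conv}\{x\in\mathcal K_k:\hat V(x)\le W/2\}$ and begin stage $k+1$.

There are at most $T$ stages, so Lemma 8 holds for all of them with probability at least $1-1/T$. We work on this event. Outside it, the agent may play arbitrarily if a step is undefined.

Fix a phase and let $V=\sum_{j\le k}F_j^\flat$. This function is convex and satisfies $V\le\sum_{j\le k}F_j\le T$. We argue by induction on $k\le k_*$, for which $k\Delta\le0.01W$. On $\mathcal K_k$, Lemma 9 gives
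$$V\ge\hat V-0.01W,\qquad\text{and}\qquad V\le\hat V+0.01W\ \text{ wherever }\hat V\le W/2.\tag{15}$$
For the second bound, the terms $\min\{F_j^\flat,W\}$ are each at least $-\Delta$ and sum to at most $0.51W$, so none of them equals $W$.

**Discarded actions remain bad.** At the start of every episode, some $z\in\mathcal K_k$ has $V(z)\le0.26W$. This is clear at the start of the phase. Later it follows from (15) and the failure of the test in line 3, since line 4 retains the point that failed the test. After the episode, $V(z)\le0.26W+1\le0.27W$.

We claim that, throughout stage $k$,
$$V\ge0.49W-k\Delta\ge0.48W\qquad\text{on }\mathcal X\setminus\mathcal K_k.\tag{16}$$
This is vacuous for $k=1$. At the start of a later stage, the induction hypothesis, line 4 and (15) give $V\ge0.49W-(k-1)\Delta$ on the closure of $\mathcal X\setminus\mathcal K_k$.

For $x\notin\mathcal K_k$, let $w$ be the point where the segment $[z,x]$ leaves $\mathcal K_k$. Since $F_k^\flat(w)\ge-\Delta$, we have $V(w)\ge0.49W-k\Delta>V(z)$. Convexity gives $V(x)\ge V(w)$, which proves (16).

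**A phase has few stages.** By convexity, $V\le0.27W+1$ on $z+(\mathcal X-z)/T$. By (16), this set lies in $\mathcal K_k$. Thus $\mathcal K_k$ is a convex body of volume at least $T^{-d}\operatorname{vol}(\mathcal X)$.

When stage $k$ is complete, (15) and convexity give $V\le0.51W$ on $\mathcal K_{k+1}$. On the set provided by Lemma 9, $V\ge0.99W$. Hence $\operatorname{vol}(\mathcal K_{k+1})\le(1-c_d)\operatorname{vol}(\mathcal K_k)$. It follows that $k\le1+d\ln T/c_d<k_*$, which closes the induction.

**Regret.** When a phase ends, (15) and (16) show that $\sum_jF_j\ge V\ge0$ on all of $\mathcal X$. So a finished phase contributes nonpositive regret against every comparator.

In the last phase, (16) gives the same conclusion for comparators outside the current body $\mathcal K_k$. A comparator in $\mathcal K_k$ lies in all earlier bodies of the phase. By the first inequality of Lemma 9, the regret against it is at most
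$$8\mu T+2k_*\Gamma+6k_*\epsilon W\le14\mu T+8k_*\Gamma.$$
Substituting the parameters and undoing the rescaling proves Lemma 7. ∎
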